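# Deterministic Time-invariant Protocols Need Logarithmic Memory for Consensus over Switching Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-valued agents reach consensus under arbitrary switching among directed graphs that contain spanning trees. This paper shows that no fixed finite field, nor any other fixed finite alphabet, supports such a result for deterministic time-invariant local protocols. The protocols may be nonlinear, dynamic, designed for the number $N$ of agents, and different on every agent and link. If each agent has at most $s$ states and $N\ge(3s)^{10}$, some switching signal prevents synchronization. This is proved for nontrivial leaderless protocols, even with initialized controllers, and for following a fixed nontrivial leader from all initial conditions. For fixed stabilizable, non-nilpotent LTI agents, both problems take exactly $\Theta(\log N)$ bits per agent. With bounded in-degrees and a sufficiently large constant memory, the least dwell time that permits nontrivial leaderless synchronization of such agents is $\Theta(N)$.

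## I. Introduction and Preliminaries

Consensus over finite fields was introduced for agents that can store and transmit only a few symbols [1]. Much of its appeal is that the same small agent might serve in a network of any size. Whether this remains possible when the links change over time is the subject of this paper.

Over the real numbers, switching causes no difficulty. Local averaging converges whenever every graph in the sequence contains a spanning tree, and under weaker conditions as well [2]–[4].

Over finite fields, the admissible weights for a fixed graph are characterized in [1]. Hengster-Movrić, Lehký and Adib Yaghmaie [5] extend the theory to general linear time-invariant (LTI) agents, generate admissible graphs, and propose switching topologies as the next problem. Conditions for given linear networks under deterministic or random switching appear in [6], [7]. These works do not determine what a better controller, possibly nonlinear and with extra registers, could achieve.

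The closest results come from distributed computing. Charron-Bost and Moran [8] obtain exact eventual consensus under such switching, using counters that grow without bound. Bounded memory is known to be insufficient for clock synchronization [9] and for broadcasts that must eventually fall silent [10]. Both results assume identical anonymous agents, and both concern networks that are strongly connected over time, where consensus is reached simply by taking minima. For agents with identities, a counting argument gives $\Omega(\log\log N)$ bits for self-stabilizing leader election [11]. Logarithmic bounds are known for several tasks when the communication registers must stop changing [12].

This paper makes two contributions. First, it proves that consensus and synchronization under switching require $\Omega(\log N)$ bits per agent. Theorem 1 treats nontrivial leaderless protocols with initialized controllers. Theorem 2 treats leader-following from all initial conditions. The agents may have identities and link-specific rules, they may transmit their whole state, and only their outputs need to agree. The rules must be deterministic, time-invariant and local, as defined below. We know of no earlier bound of this kind for consensus, even for identical agents. Second, Theorem 3 shows that slow switching does not help leaderless agents of constant memory until the dwell time is proportional to $N$. Protocols adapted from [8], [13] attain both orders.

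Some ingredients of the proofs are borrowed. Keeping two outcomes possible forever is the method of [14], unrolling a cycle goes back to [15], and Theorem 3(a) counts behaviors as in [11]. Such counting needs exponentially many agents. The main new step is to imitate a trajectory one transition at a time, with a different neighbor at each step, which needs only polynomially many.

Section II treats leaderless networks, Section III leader-following, and Section IV dwell time. Section V gives the matching protocols, Section VI an example, and Section VII the conclusions.

### A. Switching Graphs

A *switching signal* is a sequence $\mathcal G(k)$, $k\ge0$, of directed graphs without self-loops on the $N$ agents. The in-neighbors of agent $i$ at time $k$ form the set $\mathcal N_i(k)$, and $i$ is said to *listen* to them.

A *root* is an agent with directed paths to all other agents. A graph contains a spanning tree exactly when it has a root. A signal is *rooted* if each of its graphs has a root. It has *dwell time* $\tau$ if each graph, including the first, is kept for at least $\tau$ consecutive steps.

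### B. Finite-state Agents

Agent $i$ has a state $q_i\in Q_i$, with $|Q_i|\le s$ and $s\ge2$, and an output $y_i=h_i(q_i)$. The state comprises the plant and all controller registers, so the memory per agent is $\log_2s$ bits. A *configuration* is a list of the states of all agents. A *protocol* is any system of the form
$$
q_i(k+1)=f_{i,\mathcal N_i(k)}\Big(q_i(k),\,\big(q_j(k)\big)_{j\in\mathcal N_i(k)}\Big). \tag{1}
$$
There is a separate, arbitrary map for each agent and each set of in-neighbors, and all maps may depend on $N$. An agent thus knows whom it hears. It is not told the time or the rest of the graph. We abbreviate $f_{i,\{j\}}$ to $f_{ij}$.

The main example is the LTI agent over $\mathbb F_p$,
$$
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i=x_i\in\mathbb F_p^n, \tag{2}
$$
with any finite-state controller. The pair $(A,B)$ is *stabilizable* if $A-BK$ is nilpotent for some $K$. The feedback $u_i=K\sum_je_{ij}(x_j-x_i)$ of [5], with weights determined by $i$ and $\mathcal N_i(k)$, is of the form (1) with $s=p^n$.

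**Definition 1.** A run *synchronizes* if all outputs are equal at every sufficiently large time. *Consensus* is the case in which the common output is eventually constant.

On a finite alphabet, asymptotic agreement and exact eventual agreement coincide.

We will use the implication
$$
N\ge(3s)^{10}\quad\Longrightarrow\quad N\ge2^{10}s^9\ln N. \tag{3}
$$
It holds because $N/\ln N$ is increasing in this range and $(3s)^{10}/(10\ln 3s)\ge(3s)^9/10\ge2^{10}s^9$.

### C. Isolated Pairs

Fix a configuration and a pair of agents $c=\{i,j\}$, $i<j$. The *isolated run* of $c$ starts from their present states and lets the two agents listen only to each other:
$$
\xi_i^c(t+1)=f_{ij}\big(\xi^c_i(t),\xi^c_j(t)\big),\qquad
\xi_j^c(t+1)=f_{ji}\big(\xi^c_j(t),\xi^c_i(t)\big). \tag{4}
$$
Its output is $y^c(t)=h_i(\xi_i^c(t))$. Two pairs are *equivalent* if their outputs coincide for all large $t$. This is an equivalence relation. Inequivalent pairs remain inequivalent when both advance along their isolated runs by the same number of steps.

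**Definition 2.** A configuration is *split* if it contains two disjoint inequivalent pairs. A leaderless protocol is *nontrivial* if one of its permitted initial configurations is split.

**Remark 1.** Some such condition is needed, since agents that always output zero synchronize without communicating. The usual requirements imply it. Suppose that each controller in (2) is initialized from its own plant state, and that agents starting at a common state $v$ eventually follow $A^kv$ on every fixed rooted graph. Any pair can be made the set of roots of such a graph, so an isolated pair started at $v$ eventually follows $A^kv$. If $N\ge4$ and $A$ is not nilpotent, start one pair at $0$ and another at a vector $v$ with $A^nv\ne0$. This configuration is split. Scalar consensus is the case $A=1$.

Throughout the paper, $T=2s^2$.

**Lemma 1.** If $c$ and $c'$ are inequivalent, then $y^c(t)\ne y^{c'}(t)$ for some $0\le t<T$.

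*Proof.* Encode the outputs by integers. An isolated run is an orbit of a map on at most $s^2$ points. Hence $y^c$ is annihilated by a polynomial $\lambda^a(\lambda^b-1)$ in the shift operator, with $b\ge1$ and $a+b\le s^2$. The same holds for $y^{c'}$. Their difference therefore satisfies a monic linear recurrence of order at most $T$. If its first $T$ terms vanish, all its terms vanish. ∎

## II. Leaderless Consensus and Synchronization

Two inequivalent pairs would disagree infinitely often if both could stay isolated. A rooted graph allows this for only one of them. The next lemma shows that a second pair can nevertheless be made to behave exactly as if it were isolated.

**Lemma 2.** Let $N\ge(3s)^{10}$. Fix a configuration, a pair $r$, and a set $U$ of $\nu=N-4$ agents disjoint from $r$. Let $\mathcal C$ be a family of at least $\nu(\nu-1)/4$ pairs in $U$. Then there are a pair $c^*\in\mathcal C$ and $T$ rooted graphs along which both $r$ and $c^*$ follow their isolated runs for $T$ steps. In these graphs every agent has exactly one in-neighbor and is within two hops of a root.

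*Proof.* **Removing rare transitions.** For $i\in U$ and $0\le t<T$, group the pairs of $\mathcal C$ containing $i$ in two ways. A *state class* at $(i,t)$ consists of the pairs with a given value of $\xi_i^c(t)$. A *transition class* consists of those with a given value of $(\xi_i^c(t),\xi_i^c(t+1))$. Put
$$
\kappa=\frac{\nu-1}{8Ts^2}.
$$
As long as some nonempty transition class has fewer than $\kappa$ remaining pairs, or some nonempty state class has fewer than $s\kappa$, delete the pairs of that class from $\mathcal C$.

There are at most $\nu Ts^2$ transition classes and $\nu Ts$ state classes, and each is emptied at most once. Fewer than $2\nu Ts^2\kappa=\nu(\nu-1)/4$ pairs are therefore deleted. A nonempty family $\mathcal C'$ remains, in which every nonempty class has at least the stated size. Fix any $c^*\in\mathcal C'$, and let $W$ be the set of agents covered by $\mathcal C'$.

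**Assigning trajectories.** Each $j\in W\setminus c^*$ chooses a uniformly random pair $c(j)\in\mathcal C'$ containing $j$, and a uniformly random deadline $d(j)\in\{0,\dots,T-1\}$. All choices are independent. For $j\in c^*$, set $c(j)=c^*$ and $d(j)=T$. We will arrange that
$$
q_j(t)=\xi_j^{c(j)}(t)\qquad\text{for all }j\in W,\quad 0\le t\le d(j). \tag{5}
$$

For $i\in W$ and $0\le t<T$, call $j\in W\setminus c^*$ a *sender for $(i,t)$* if:

1. the pair $c=\{i,j\}$ lies in $\mathcal C'$, in the same transition class at $(i,t)$ as $c(i)$;
2. $\xi_j^{c(j)}(t)=\xi_j^c(t)$;
3. $d(j)=t$.

Condition on $c(i)$. At least $\kappa-2$ agents $j$ satisfy condition 1. For each of them, the state class of $\{i,j\}$ at $(j,t)$ contains at least $s\kappa$ of the at most $\nu-1$ pairs that $j$ can choose. Conditions 2 and 3 thus hold together with probability at least
$$
\frac{s\kappa}{\nu-1}\cdot\frac1T=\frac1{8T^2s},
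$$
independently for different $j$. By (3),
$$
\frac{\kappa-2}{8T^2s}=\frac{N-5}{512s^9}-\frac1{16s^5}\ge2\ln N-1.
$$
The probability that $(i,t)$ has no sender is consequently less than $3/N^2$. There are at most $NT$ choices of $(i,t)$, and $3T/N<1$. Fix an outcome in which every $(i,t)$ has a sender.

**Constructing the graphs.** At step $t$, the agents of $r$ listen to each other. Each $i\in W$ with $d(i)>t$ listens to a sender for $(i,t)$. All other agents listen to one fixed member of $r$. The senders used at step $t$ have deadline $t$, so they belong to this last group. Every agent is therefore within two hops of that member of $r$.

Relation (5) holds at $t=0$. Suppose it holds at $t$, let $d(i)>t$, let $j$ be the sender heard by $i$, and put $c=\{i,j\}$. Conditions 1–3 give $q_i(t)=\xi_i^c(t)$ and $q_j(t)=\xi_j^c(t)$. By (4) and condition 1,
$$
q_i(t+1)=\xi_i^c(t+1)=\xi_i^{c(i)}(t+1).
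$$
This proves (5). In particular, $c^*$ follows its isolated run for $T$ steps, as does $r$. ∎

**Theorem 1.** Let $N\ge(3s)^{10}$, and let a protocol (1) start from a split configuration. Then there is an eventually periodic rooted switching signal along which two outputs differ at some time in every interval $[mT,(m+1)T)$, $m\ge0$. In each graph, every agent has exactly one in-neighbor and is within two hops of a root.

Hence a nontrivial protocol that synchronizes along all rooted signals has $s>N^{1/10}/3$.

*Proof.* Let $r_0,r_1$ be disjoint inequivalent pairs, and let $U$ consist of the other $\nu=N-4$ agents. Each pair in $U$ is inequivalent to at least one of $r_0,r_1$. So, for some $r\in\{r_0,r_1\}$, the family $\mathcal C$ of pairs in $U$ inequivalent to $r$ has at least $\nu(\nu-1)/4$ members.

Apply Lemma 2. By Lemma 1, an agent of $r$ and an agent of $c^*$ have different outputs at some time in $[0,T)$. At time $T$ these two pairs are still disjoint and inequivalent. The configuration is thus split again, and the construction can be repeated forever.

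Fix one such block of $T$ graphs for each split configuration. There are finitely many configurations, so the resulting signal is eventually periodic. ∎

**Remark 2.** No faults or corrupted registers are involved. All agents may start simultaneously from controller states chosen by the designer. The random choices serve only to prove that a deterministic signal exists.

## III. Leader-Following Synchronization

The roots in Theorem 1 may change over time. Suppose now that a leader, agent $0$, has no in-neighbors and is a root of every graph. Its identity is known to the followers $1,\dots,\nu$, where now $\nu=N-1$. A state of the leader is *periodic* if its autonomous trajectory returns to it. The leader is *nontrivial* if it has two periodic states with different outputs. An uncontrolled agent (2) is nontrivial exactly when $A$ is not nilpotent.

If the followers can be initialized, a flag marking the informed agents suffices to spread the leader's state. Following the convention of [1], [5], we instead require convergence from all initial conditions, here including those of the controllers.

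**Theorem 2.** Let $N\ge(3s)^{10}$, and let the leader be nontrivial. For every protocol (1) there are an initial configuration and a periodic sequence of spanning trees, all rooted at the leader, along which some follower's output differs from the leader's infinitely often.

*Proof.* We construct two periodic runs, with different leader trajectories, in which one follower keeps returning to the same state.

Let $\ell(k)$ and $\ell'(k)$ be periodic leader trajectories with $h_0(\ell(0))\ne h_0(\ell'(0))$. Let $P\le s^2$ be a common period. A *timed state* of follower $i$ is a pair $(q,\varphi)\in Q_i\times\mathbb Z_P$, and $\varphi$ is its *phase*.

**Levels.** Listening to the leader gives two maps on timed states,
$$
F_i^0(q,\varphi)=\big(f_{i0}(q,\ell(\varphi)),\varphi+1\big),\qquad
G_i(q,\varphi)=\big(f_{i0}(q,\ell'(\varphi)),\varphi+1\big).
$$
Suppose that $F_i^m$ is defined for every follower. Consider the directed graph on the timed states of $i$ with arcs $u\to F_i^m(u)$ and $u\to G_i(u)$. Choose a strongly connected component $D_i^m$ that no arc leaves.

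This component is invariant under $F_i^m$, so it contains a cycle $O_i^m$ of that map. The cycle passes through every phase. For each $\varphi$, choose a point
$$
\big(w_i^{m+1}(\varphi),\varphi\big)\in O_i^m.
$$
Having done this for all followers, define $F_i^{m+1}(q,\varphi)=(q',\varphi+1)$, where $q'$ is a most frequent value of $f_{ij}(q,w_j^{m+1}(\varphi))$ over the followers $j\ne i$. The followers giving this value are the *supporters* of the arc. There are at least $(\nu-1)/s$ of them.

Thus, for $m\ge1$, follower $i$ moves along an $F_i^m$-arc at phase $\varphi$ whenever it listens to a supporter $j$ that is in state $w_j^m(\varphi)$.

**A level reproduced by later ones.** Put $M=2s^2P$. Call follower $j$ *exceptional at level* $m\in\{1,\dots,M\}$ if, for some $\varphi$, the state $w_j^m(\varphi)$ does not occur among $w_j^{m+1}(\varphi),\dots,w_j^M(\varphi)$.

For fixed $j$ and $\varphi$, each state has at most one last occurrence. Each follower is therefore exceptional at no more than $sP$ levels. Hence some level $m_0$ has at most
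$$
\frac{\nu sP}{M}=\frac{\nu}{2s} \tag{6}
$$
exceptional followers. Since all followers are exceptional at level $M$, we have $1\le m_0<M$.

**Two plans.** In each plan, a follower moves around a simple cycle of timed states, starting from a uniformly random point of phase $0$ on it. Such a cycle has length $aP$ with $a\le s$. If a point of the cycle has phase $k\bmod P$, exactly one of the $a$ starting points leads to it at time $k$. It is therefore occupied at time $k$ with probability at least $1/s$. Different followers choose independently.

*Plan A.* The leader follows $\ell$. Follower $j$ chooses a level $m(j)$ uniformly from $\{1,\dots,M\}$ and moves around $O_j^{m(j)-1}$.

*Plan B.* The leader follows $\ell'$. Follower $j$ chooses $m(j)$ uniformly from $\{m_0+1,\dots,M\}$, and independently a uniformly random phase $\varphi(j)$. Its *marked arc* is the $G_j$-arc leaving $(w_j^{m(j)}(\varphi(j)),\varphi(j))$. This arc lies in the strongly connected component $D_j^{m(j)-1}$, so it lies on a simple cycle there. The follower moves around that cycle.

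In both plans we override the choices of follower $1$. It takes level $M$, takes $\varphi(1)=0$ in Plan B, and starts at $(w_1^M(0),0)$. All planned trajectories have period
$$
\Lambda=P\cdot s!\le s^{s+2}\le N^s.
$$

**Realizing the plans.** A follower taking an $F^0$-arc in Plan A, or a $G$-arc in Plan B, listens to the leader. Every other planned move, of a follower $i$ at a time $k$ with phase $\varphi$, is an $F_i^m$-arc with $m\ge1$. It needs a *sender*, defined as follows.

In Plan A, a sender is a supporter $j\ne1$ of the arc that has $m(j)=m$ and is in state $w_j^m(\varphi)$ at time $k$. Given the choices of $i$, each supporter $j\neq1$ is a sender with probability at least $1/(Ms)$.

In Plan B, a sender is a supporter $j\ne1$ that is in state $w_j^m(\varphi)$ at time $k$ and takes its marked arc at that time. Here $m_0\le m<M$. If $j$ is not exceptional at level $m_0$, there is a level $m'\in\{m_0+1,\dots,M\}$ with $w_j^{m'}(\varphi)=w_j^m(\varphi)$. For $m>m_0$ take $m'=m$, and for $m=m_0$ use the definition. Such a supporter is a sender if it chooses level $m'$, phase $\varphi$ and the right starting point. This has probability at least $1/(MPs)$.

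By (6), every move in either plan has at least
$$
\frac{\nu-1}{s}-\frac{\nu}{2s}-1\ge\frac{\nu}{2s}-2
$$
independent candidates. Each succeeds with probability at least $1/(MPs)\ge1/(2s^7)$. By (3) and $\nu\ge N/2$, the move lacks a sender with probability at most
$$
\exp\Big(1-\frac{\nu}{4s^8}\Big)\le3N^{-128s}.
$$
A period contains at most $N\Lambda\le N^{s+1}$ moves. Each plan therefore has an outcome in which every move that needs a sender has one.

Fix these outcomes, let each such follower listen to one of its senders, and repeat the graphs with period $\Lambda$. By induction on time, (1) reproduces the planned trajectories. In Plan A, each follower listens to the leader or to a follower of the preceding level. In Plan B, each follower listens to the leader or to a follower that listens to the leader. All graphs are thus spanning trees rooted at the leader.

At every multiple of $\Lambda$, follower $1$ has output $h_1(w_1^M(0))$ in both runs. The leader has output $h_0(\ell(0))$ in one run and $h_0(\ell'(0))$ in the other. These differ, so in at least one run follower $1$ disagrees with the leader at all multiples of $\Lambda$. ∎

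**Remark 3.** Over a fixed field $\mathbb F_p$, Theorems 1 and 2 force the combined dimension of plant and controller to exceed $\frac1{10}\log_pN-\log_p3$. No choice of local weights or nonlinearities avoids this.

## IV. Dwell Time

The signals above may switch at every step. For agents of constant memory, much slower switching already prevents leaderless synchronization. Call a graph a *chain* if it consists of a directed path through all agents together with the reverse of its first edge.

**Theorem 3.** Let a protocol (1) start from a split configuration, and let $\tau$ be an integer. Assume one of the following.

(a) $\tau\ge2s^2$ and $N\ge10s^{2s^2+2}\tau$.

(b) The agents are identical, meaning that $Q_i$, $h_i$ and $f_{ij}$ do not depend on $i,j$. Each of the two inequivalent pair consists of agents in equal states. Moreover, $\tau\ge2s$ and $N\ge s(\tau+1)+5$.

Then there is a signal of chains with dwell time $\tau$ along which the run does not synchronize.

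*Proof.* Let $r_0,r_1$ be the two disjoint inequivalent pairs.

(a) Identify each $Q_i$ with a subset of $\{1,\dots,s\}$. An isolated run repeats a state within its first $s^2+1$ terms, which therefore determine it. So at most $R=s^{2s^2+2}$ sequences occur as isolated runs of ordered pairs.

Since $\tau\ge8$, we have $N\ge8R(\tau+1)+4$. Choose disjoint sets $U_1,U_2$ outside $r_0\cup r_1$, each of size $m=4R(\tau+1)$. For some $r\in\{r_0,r_1\}$, at least half the pairs in $U_1\times U_2$ are inequivalent to $r$. At least $m^2/(2R)=2m(\tau+1)$ of these share one isolated run $(\zeta_1(t),\zeta_2(t))$.

These pairs form a bipartite graph on $2m$ vertices. Repeatedly deleting vertices of degree at most $\tau$ removes at most $2m\tau$ edges. The remaining graph is nonempty and has minimum degree at least $\tau+1$. It contains a path $v_0,\dots,v_{\tau+1}$, which can be found greedily.

Form the chain that begins with $r$, continues through $v_0,\dots,v_{\tau+1}$, and ends with all other agents. Keep it for $\tau$ steps. We claim that
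$$
q_{v_a}(t)=\zeta_b(t)\qquad\text{if }v_a\in U_b\text{ and }0\le t\le\min(a,\tau). \tag{7}
$$
This holds at $t=0$. If it holds at $t<\min(a,\tau)$, then $v_{a-1}$ and $v_a$ are both on their isolated run, so (4) gives the claim for $v_a$ at $t+1$.

Thus $r$ and $\{v_\tau,v_{\tau+1}\}$ follow their isolated runs for $\tau$ steps. Lemma 1 gives a disagreement during this time. The final configuration is split, so the construction can be repeated.

(b) Some $\tau+2$ agents outside $r_0\cup r_1$ have the same state. All pairs among them have the same isolated output, and they are inequivalent to some $r\in\{r_0,r_1\}$. Use these agents as the path in (a).

An isolated pair of identical agents in equal states remains in equal states, so its run has at most $s$ points. The proof of Lemma 1 then gives a disagreement within $2s$ steps. The hypothesis of (b) holds again at time $\tau$. ∎

**Remark 4.** Taking $\tau=2s$ in (b) shows that identical agents in the setting of Remark 1 need at least $\frac12\log_2N-O(1)$ bits.

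## V. Protocols Attaining the Bounds

Let $(A,B)$ in (2) be stabilizable, with $A-BK$ nilpotent. Each controller stores an estimate $z_i\in\mathbb F_p^n$ and applies
$$
u_i=-K(x_i-z_i). \tag{8}
$$
Suppose all estimates follow a common trajectory with $\alpha(k+1)=A\alpha(k)$. Then $x_i-\alpha$ evolves by $A-BK$ and vanishes within $n$ steps. It is therefore enough to synchronize the estimates.

### A. Arbitrary Switching

The first protocol adapts the age counters of [8] to a known $N$.

**Algorithm 1.** Agent $i$ stores $z_i$ and an age $a_i\in\{0,\dots,N\}$.

1. If $a_i=0$ and every in-neighbor $j$ has $(z_j,a_j)=(z_i,0)$, update to $(Az_i,0)$.
2. Otherwise choose $j\in\mathcal N_i(k)\cup\{i\}$ of least age, breaking ties by a fixed order on the estimates. Update to $(Az_j,a_j+1)$ if $a_j+1<N$, and to $(0,N)$ if not.

Without a leader, initialize $(z_i,a_i)=(x_i(0),0)$. With a leader, the leader transmits $(x_0,0)$ and the followers always use step 2.

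**Proposition 1.** The leaderless version synchronizes along every rooted signal, and agents that all start at $v$ follow $A^kv$. The version with a leader synchronizes from every initial configuration along every signal rooted at the leader.

*Proof.* The statement about a common start is immediate from step 1. In both versions the set of agents of age zero can only shrink. It therefore equals a fixed set $Z$ from some time $k_0$ on.

If $Z$ is empty, the least age increases until all agents hold $(0,N)$.

Otherwise, at each time $k\ge k_0$, the members of $Z$ with any given estimate have no in-neighbor outside their group. Each such nonempty group contains all roots, so there is only one. Its estimate $\alpha(k)$ satisfies $\alpha(k+1)=A\alpha(k)$.

Fix $k_1\ge k_0$ and put $S_m=\{i:a_i(k_1+m)\le m\}$. This set contains $Z$ and hence the current roots. For $m\le N-2$ we have $S_m\subseteq S_{m+1}$. The inclusion is strict unless $S_m$ contains every agent, because an edge leaves $S_m$. Thus all ages are below $N$ from time $k_0+N-1$ on.

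Finally, induction on the age shows that $z_i(k)=\alpha(k)$ whenever $a_i(k)<N$ and $a_i(k)\le k-k_0$. All estimates therefore eventually equal $\alpha(k)$. ∎

### B. Linear Dwell Time

Let all in-degrees be at most $\Delta$. The second protocol spreads estimates more slowly than it withdraws them, an idea taken from the power-supply method of Afek and Bremler [13].

**Algorithm 2.** Agent $i$ stores $z_i$, a pointer to a position in its ordered list of in-neighbors, and a status: *source*, *off*, *new* or *on*. The agent pointed to is its *parent*. If the position is empty, the agent is its own parent. Sources and on agents are called *active*. Initially every agent is a source with $z_i=x_i(0)$. An agent that becomes or stays off sets $z_i=0$.

1. A source becomes off if an in-neighbor is off or has a different estimate. Otherwise it sets $z_i\leftarrow Az_i$.
2. An off agent with an active in-neighbor points to the first such neighbor $j$, becomes new, and sets $z_i\leftarrow Az_j$.
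3. A new or on agent becomes off if its parent $j$ is off. Otherwise it becomes or stays on, and sets $z_i\leftarrow Az_j$.

**Proposition 2.** Algorithm 2 synchronizes along every rooted signal with in-degrees at most $\Delta$ and dwell time $4N$. Agents that all start at $v$ follow $A^kv$.

*Proof.* Two situations are preserved by every graph: all agents are off, or all are active with equal estimates. The second covers a common start. It remains to show that a fixed rooted graph produces one of them within $4N$ steps.

A source can change status only by becoming off. By induction, $i$ is a source at time $k$ exactly when all agents with a path of length at most $k$ to $i$ have the same initial estimate as $i$. The set of sources is therefore constant from time $N-1$. If it is nonempty, it contains the roots, and its members share one trajectory $\alpha(k)$.

Suppose an agent is on throughout a time interval $[a,b]$. It selected an active parent at time $a-2$ or earlier. That parent was not off at any later time up to $b-1$, so it was active throughout $[a-2,b-1]$. Also, an agent active throughout an interval is either a source throughout or on throughout.

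Starting from an agent active at time $k$, we can therefore trace parents backward, and the $m$-th ancestor is active throughout $[k-2m,k-m]$. The trace ends at a source, with $k-2m\ge0$. If $k\ge2N$, that agent is still a source at time $k-m\ge N$, and hence forever. Returning down the trace shows that the original agent stays active forever, with estimate $\alpha$.

If no permanent source exists, no agent is active from time $2N$ on, and all are off at time $2N+1$. Otherwise, from time $2N+1$ on, every new agent has a permanently active parent. An agent with an active in-neighbor is then active within two steps. All agents are thus active by time $2N+1+2(N-1)<4N$. ∎

**Corollary 1.** Fix a stabilizable pair $(A,B)$ over $\mathbb F_p$ with $A$ not nilpotent, and consider protocols (1) as $N\to\infty$.

(a) Nontrivial leaderless synchronization along all rooted signals takes $\Theta(\log N)$ bits per agent.

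(b) Leader-following from all initial configurations, along all signals rooted at the leader, takes $\Theta(\log N)$ bits per agent.

(c) Fix $\Delta\ge1$ and $s\ge4\Delta p^{2n}$. On rooted graphs of in-degree at most $\Delta$, the least dwell time that permits nontrivial leaderless synchronization with $s$ states is $\Theta(N)$.

*Proof.* Theorems 1, 2 and 3(a) give the lower bounds. Including the plant, Algorithm 1 uses $(N+1)p^{2n}$ states and Algorithm 2 uses $4\Delta p^{2n}$. The leaderless protocols are nontrivial by Remark 1. ∎

**Remark 5.** Both leaderless protocols may settle on the zero trajectory when the initial states conflict. The lower bounds place no restriction on the common trajectory, so they also apply to stricter tasks such as averaging.

## VI. Numerical Example

Consider a leader and two followers over $\mathbb F_3$. The trees $0\to1\to2$ and $0\to2\to1$ carry the matrices
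$$
E_1=\begin{bmatrix}1&0&0\\1&0&0\\0&1&0\end{bmatrix},\qquad
E_2=\begin{bmatrix}1&0&0\\0&0&1\\1&0&0\end{bmatrix}.
$$
Both are row-stochastic with characteristic polynomial $(\lambda-1)\lambda^2$, so both are admissible in the sense of [5]. Alternating them gives
$$
(2,1,2)\xrightarrow{E_1}(2,2,1)\xrightarrow{E_2}(2,1,2),
$$
and consensus is never reached. Each follower passes on the wrong value at the very step at which it hears the leader. This is the role of the marked arcs in Theorem 2.

Now apply Algorithm 1 with $A=1$ and leader value $2$. Start the followers at $(z_1,a_1)=(1,1)$ and $(z_2,a_2)=(0,3)$. The first tree takes them to $(2,1)$ and $(1,2)$. The second takes them to $(2,2)$ and $(2,1)$, because follower 1 now rejects the older estimate. Short counters repair this small network. By Theorem 2, no controller of fixed size repairs all larger ones.

## VII. Conclusion

Under switching among directed graphs with spanning trees, deterministic time-invariant local protocols need memory that grows with the network. For fixed stabilizable, non-nilpotent LTI agents, the exact order is $\log N$ bits, both for nontrivial leaderless synchronization and for leader-following from all initial conditions. In the leaderless case with bounded in-degrees, constant memory becomes sufficient at a dwell time of order $N$.

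The exponent $1/10$ has not been optimized. The results concern worst-case signals. They do not cover randomized rules, agents supplied with a global clock or the entire current graph, or switching restricted to undirected graphs.
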